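# When Does a 2-D System Have a Minimum-Variance Recursive Filter? Finite Versus Logarithmic Order Under Multi-Channel Delays and Energy Harvesting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when a recursive filter of finite order can attain, in steady state, the minimum variance of linear estimation for a two-dimensional (2-D) system. The plant is a stable Fornasini–Marchesini model with constant matrices. It is observed through channels with arbitrary fixed delays, activated independently with probabilities proportional to a harvesting rate $t$. The filter may have arbitrary deterministic shift-varying gains.

A dichotomy is proved under a regularity assumption that holds whenever both state matrices are invertible. If the determinant of the output spectrum has a quarter-plane spectral factor for every $t$, a filter of fixed order is optimal. Otherwise no finite order is optimal, apart from countably many $t$. In that case, for all small $t$, the least order giving excess variance $\varepsilon$ is $\Theta(\log(1/\varepsilon))$, which a plain moving window already achieves. The criterion does not involve the delays.

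For invertible state matrices, the first case occurs exactly when the normalized output spectrum has constant eigenvalues, and almost every plant falls in the second. For a scalar signal with a nonseparable pole, the first case occurs exactly when the spectrum is a 1-D spectrum composed with a 2-D all-pass function.

**Index Terms.** Two-dimensional system, minimum-variance filter, filter order, multi-channel delay, energy harvesting, quarter-plane Wiener–Hopf equation.

## I. Introduction

Two-dimensional systems describe processes that evolve along two directions, such as images and batch processes, and the Fornasini–Marchesini model [2] is their standard state-space form. In one dimension, the Kalman filter computes the best linear estimate from the whole past while storing one vector of fixed size. A central aim of 2-D estimation has been to do the same for the quarter-plane past.

Habibi [3] proposed such a recursion for a separable first-order field. Strintzis [4] showed that it is not optimal, and Barry, Gran and Waters [5] found that this model has no finite-dimensional optimal causal filter. The exact filter of Woods and Radewan [6] has a state that grows with the width of the image. Later work fixes a Kalman-type structure and minimizes the variance over the gain at each site, as in [7] for degraded measurements. Chen and Wang [1], whose paper is our starting point, do this for asynchronous multi-channel delays and energy harvesting sensors. Minimization within one structure leaves open whether that structure, or any larger one, can reach the true minimum.

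The underlying problem is a Wiener–Hopf equation in a quadrant. It is easy when the spectrum has a quarter-plane spectral factor, a property characterized for scalar spectra in [8], [9]. Failure of factorization, however, does not imply that the solution is irrational (see Remark 4). The kernel method [10] gives detailed results for scalar nearest-neighbour symbols [11], [12], and an approach to longer steps is outlined in [13]. We know of no result that decides the filtering question for plants of arbitrary dimension with several outputs, or that bounds from below the order needed for a given accuracy.

Three questions are therefore addressed: 1) Which plants have an optimal filter of finite order? 2) For the others, how fast must the order grow with the accuracy? 3) How do delays and activation probabilities affect the answers?

*For stable plants with constant matrices and independent activations, the contributions are as follows. 1) Factorization of one scalar function, the determinant of the output spectrum, gives an optimal filter of finite order for every delay pattern (Theorem 1). 2) For regular plants, unless this factorization holds at all harvesting rates, finite order fails at all but countably many rates, and the required order is $\Theta(\log(1/\varepsilon))$ at all small rates (Theorem 2). 3) The criterion is solved explicitly for invertible state matrices (Theorem 3) and for scalar signals with a nonseparable pole (Theorem 4).*

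Two borrowed ideas enter the lower bound. One is the continuation of boundary terms through the roots of the kernel [10]. The other is Gonchar's principle that faster-than-geometric rational approximation forbids branching [14]. The versions needed here are proved below.

Section II states the problem. Section III constructs the filters and isolates the obstruction to low order. Section IV proves the dichotomy and the explicit criteria, and Section V concludes.

*Notations:* $\mathbb N=\{0,1,\dots\}$, $\mathbb D$ is the open unit disc and $\mathbb T$ is the unit circle. The variables $z,w$ act as backward shifts in $i,j$, and $z^{(i,j)}=z^iw^j$. We write $F^*(z,w)=\overline{F(1/\bar z,1/\bar w)}^{\,\mathrm T}$.

For a Laurent series on $\mathbb T^2$, *row* $j$ is the coefficient of $w^j$ and *column* $i$ is the coefficient of $z^i$. The coefficient of $z^iw^j$ is *mixed* if $ij<0$. The projection $P$ keeps the exponents in $\mathbb N^2$, and $H^2$ denotes square-summable power series.

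A polynomial is *stable* if it has no zero in $\overline{\mathbb D}^2$. Factors of Laurent polynomials are taken to be polynomials divisible by neither $z$ nor $w$. The *reflection* of such a factor $\kappa$ is $\tilde\kappa=z^{\deg_z\kappa}w^{\deg_w\kappa}\kappa^*$.

## II. Problem Formulation

### A. System setup

Consider the system
$$
x(i,j)=A_1x(i-1,j)+A_2x(i,j-1)+B_1\xi(i-1,j)+B_2\xi(i,j-1), \tag{1}
$$
where $x\in\mathbb R^n$ and $\xi$ is zero-mean white noise with covariance $I$. Put
$$
q=\det(I-zA_1-wA_2),\qquad H=(I-zA_1-wA_2)^{-1}(zB_1+wB_2),
$$
and let $r_1=\operatorname{rank}[A_1\ B_1]$, $r_2=\operatorname{rank}[A_2\ B_2]$.

**Assumption 1** (in force throughout). The polynomial $q$ is stable, and $x=H\xi$ is the stationary solution of (1).

**Assumption 2** (regularity, used only where stated). We have $\deg_zq=r_1$ and $\deg_wq=r_2$, and $q$ has no nonconstant factor in one variable only.

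**Remark 1.** Assumption 2 holds if $A_1$ and $A_2$ are invertible. The top homogeneous part $\det(-zA_1-wA_2)$ of $q$ then contains both $z^n$ and $w^n$. A factor in one variable would make it divisible by $z$ or $w$.

### B. Delays and energy harvesting constraints

At the site $\alpha=(i,j)$, channel $s\in\{0,\dots,\hbar\}$ delivers
$$
y_s(\alpha)=\gamma_s(\alpha)\big(C_sx(\alpha-\tau_s)+v_s(\alpha)\big). \tag{2}
$$
The delays $\tau_s\in\mathbb N^2$ are arbitrary, and $v_s$ is zero-mean white noise with covariance $R_s>0$. The indicators $\gamma_s(\alpha)$ record whether energy is available. They are independent Bernoulli variables with mean $t\pi_s$, where $\pi_s\in(0,1]$ is fixed and $t\in(0,1]$ is the harvesting rate. The fields $\xi,v_s,\gamma_s$ are mutually independent.

Let $\Sigma_s$ be the covariance of $C_sx$. After a change of output coordinates that does not depend on $t$, we may assume $R_s+\Sigma_s=\pi_sI$. Stack the vectors $y_s/(t\pi_s)$ into $\eta\in\mathbb R^m$ and the matrices $C_s$ into $C$. Put
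$$
\Sigma=\operatorname{diag}(\Sigma_s),\quad D=\operatorname{diag}(z^{\tau_s}I),\quad \Phi=CHH^*C^{\mathrm T},\quad \Psi=D\Phi D^*-\Sigma .
$$
Then $0\le\Sigma<I$. The difference $\eta-DCx$ is white, is uncorrelated with $x$, and has covariance $t^{-1}I-\Sigma$. Thus $\eta$ has spectrum $S_t/t$, and the cross-spectrum of $x$ and $\eta$ is $\Gamma$, where
$$
S_t=I+t\Psi\ \ge\ I-\Sigma>0,\qquad \Gamma=HH^*C^{\mathrm T}D^*. \tag{3}
$$

### C. Recursive filters

A *filter of order $N$* is a recursion
$$
\begin{aligned}
\chi(i,j)&=F_1(i,j)\chi(i-1,j)+F_2(i,j)\chi(i,j-1)+F_3(i,j)\eta(i,j),\\
\hat x(i,j)&=F_4(i,j)\chi(i,j)
\end{aligned} \tag{4}
$$
on $\mathbb N^2$. Here $\chi\in\mathbb R^N$ vanishes outside $\mathbb N^2$, and the matrices are deterministic but otherwise arbitrary.

Let $J_t$ be the least mean-square error of a linear estimate of $x(\alpha)$ from $\{\eta(\alpha-\beta):\beta\in\mathbb N^2\}$. The *excess* of a filter is
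$$
\limsup_{\min(i,j)\to\infty}\mathbb E|x(i,j)-\hat x(i,j)|^2-J_t .
$$
Let $N_t(\varepsilon)$ be the least order of a filter with excess at most $\varepsilon$, or $\infty$ if there is none. A filter with excess zero is called *optimal*.

**Remark 2.** For fixed delays, the $\hbar+1$-step filter of [1] has the form (4), with its finitely many intermediate estimates and buffered data collected in $\chi$. The model in [1] also allows shift-varying plants, stochastic nonlinearities and battery dynamics, which are not treated here.

**Remark 3.** The proofs of the theorems use only (3) and the fact that $\Sigma$ is block diagonal with $0\le\Sigma<I$. With $\Sigma=0$, they also cover lossless channels with noise covariance $I/t$. For Gaussian noises, $J_t$ is then the error of the conditional mean.

## III. The Main Results

### A. The minimum-variance estimator

By the orthogonality principle, the best linear estimate is $G_t\eta$, where $G_t\in H^2$ is the $n\times m$ solution of
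$$
P(G_tS_t-t\Gamma)=0. \tag{5}
$$
Every filter (4) therefore satisfies
$$
\mathbb E|x(\alpha)-\hat x(\alpha)|^2-J_t=\mathbb E|\hat x(\alpha)-(G_t\eta)(\alpha)|^2. \tag{6}
$$
By (3), for fixed $t$ the right side is comparable to the squared $\ell^2$ distance between the two arrays of coefficients.

**Lemma 1.** There are $\rho>1$ and a bounded convex complex neighbourhood $\Omega$ of $[0,1]$ on which $t\mapsto G_t$ is bounded and holomorphic for the norm $\|G(\rho z,\rho w)\|_{H^2}$. Moreover, $G_0=0$.

*Proof.* The operator $TG=P(G\Psi)$ is self-adjoint on $H^2$, and $T\ge-\|\Sigma\|>-1$. Hence $I+tT$ has a uniformly bounded inverse near $[0,1]$, and $G_t=t(I+tT)^{-1}P\Gamma$.

As in the Combes–Thomas argument [15], dilation by $\rho$ turns the action of $T$ in the weighted norm into the operator with symbol $\Psi(\rho z,\rho w)$. This operator tends to $T$ in norm as $\rho\to1$, so uniform invertibility persists. ∎

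Decrease $\rho$ so that $q\ne0$ for $|z|,|w|\le\rho$. The matrices
$$
K_t=qq^*S_t,\qquad M=qq^*\Gamma
$$
are Laurent polynomials. Fix $k\ge1$ such that their exponents, and those of $q$, lie in $[-k,k]^2$ for all $t$. Define
$$
E_t=q^*(G_tS_t-t\Gamma)=(G_tK_t-tM)/q. \tag{7}
$$
Multiplication by $q^*$ can only lower exponents, so (5) gives $PE_t=0$. By the second expression in (7), all exponents of $E_t$ are at least $-k$. Therefore
$$
E_t=E^{\rm r}+E^{\rm c},\qquad E^{\rm r}=\sum_{j=-k}^{-1}e_j(z)w^j,\qquad E^{\rm c}=\sum_{i=-k}^{-1}z^ie_i'(w). \tag{8}
$$
The functions $z^ke_j$ and $e_i'$ are holomorphic in the disc of radius $\rho$ and are $O(t)$ on its compact subsets.

Since $D$ commutes with $\Sigma$, the scalar function
$$
\Delta_t=qq^*\det S_t=qq^*\det\big(I+t(\Phi-\Sigma)\big)
$$
does not depend on the delays. It is positive on $\mathbb T^2$ for $t\in[0,1]$. We say that $\Delta_t$ *splits* if $\Delta_t=pp^*$ for a stable polynomial $p$. The criterion of this paper is:

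> **(F)** For every integer $\nu\ge1$, all mixed coefficients of $\operatorname{tr}\big[(\Phi-\Sigma)^\nu\big]$ vanish.

**Lemma 2.**

(i) $\Delta_t$ is a Laurent polynomial whose coefficients are polynomials in $t$. Its exponents satisfy $|i|\le r_1$, $|j|\le r_2$ and $|i+j|\le n$. Its part with $i+j=n$ is $\det(I-t\Sigma)\det(-zA_1-wA_2)$.

(ii) If (F) holds, $\Delta_t$ splits for every $t\in[0,1]$. Otherwise it splits for only finitely many such $t$.

*Proof.* (i) Since $\Delta_t$ is polynomial in $t$, it suffices to treat $t\in[0,1]$. The Cauchy–Binet formula gives
$$
\Delta_t=\det(I-t\Sigma)\Big(qq^*+\sum_g gg^*\Big),
$$
where $g$ ranges over $q$ times the nonempty minors of $C'H$, and $C'=\sqrt t\,(I-t\Sigma)^{-1/2}C$. By the Schur complement formula, each $g$ is a minor of
$$
\begin{bmatrix}I-zA_1-wA_2&zB_1+wB_2\\-C'&0\end{bmatrix}.
$$
So $g$ is a polynomial with $\deg_zg\le r_1$, $\deg_wg\le r_2$ and total degree at most $n$. It has no constant term, because $H(0,0)=0$. The assertions follow.

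(ii) We first recall the criterion of [8]: $\Delta_t$ splits if and only if $\log\Delta_t$ has no mixed coefficients. If $p$ is stable, then $\log p$ is holomorphic near $\overline{\mathbb D}^2$, so $\log|p|^2$ has none. Conversely, if there are none, write $\log\Delta_t=g+g^*$ with $g$ holomorphic near $\overline{\mathbb D}^2$. The exponents of $p=e^g=\Delta_te^{-g^*}$ are bounded above, so $p$ is a stable polynomial.

Since $q$ is stable, the mixed coefficients of $\log\Delta_t$ are those of $\log\det S_t$. They are analytic in $t$ near $[0,1]$. Their Taylor expansions at $0$ show that they all vanish identically exactly when (F) holds. ∎

### B. Filter development

**Lemma 3.** Let $G=a/d$, where $a$ is a real $n\times m$ polynomial matrix and $d$ is a real stable polynomial, both of degree at most $\nu$ in each variable. Then a filter with constant matrices and order $(m+2n)(\nu+1)$ has excess $\mathbb E|((G-G_t)\eta)(0,0)|^2$.

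*Proof.* Normalize $d(0,0)=1$ and put $d'=1-d$. At $(i,j)$, store $\eta(i-b,j)$ and $\hat x(i-b,j)$ for $0\le b\le\nu$, together with
$$
u_l(i,j)=u_{l+1}(i,j-1)+\sum_{b=0}^{\nu}\big(a_{bl}\,\eta(i-b,j)+d'_{bl}\,\hat x(i-b,j)\big),\qquad 0\le l\le\nu .
$$
Here $u_{\nu+1}=0$ and $\hat x=u_0$. Since $d'_{00}=0$, this recursion has the form (4). Its output is $G$ applied to the restriction of $\eta$ to $\mathbb N^2$. Now use (6) and $G\in H^2$. ∎

**Theorem 1.** Under Assumption 1, the following hold for every choice of delays.

(i) For each $t$, $N_t(\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

(ii) If $\Delta_t$ splits, then $G_t$ is rational with a stable denominator, and $N_t(0)<\infty$.

(iii) If (F) holds, then $\sup_{0<t\le1}N_t(0)<\infty$.

*Proof.* (i) Truncate $G_t$ to the exponents in $[0,\nu]^2$. By Lemmas 1 and 3, this moving window has order $O(\nu)$ and excess $O(\rho^{-2\nu})$.

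(ii) Let $\Delta_t=pp^*$. Then $\det K_t=dd^*$, where $d=q^{m-1}p$ is stable. By (7),
$$
d^*\,(dG_t)=(tM+qE_t)\operatorname{adj}K_t .
$$
By (8), the right side has no exponents in $(h,h)+\mathbb N^2$ for some $h$. Multiplication by $1/d^*$ preserves this property. Hence
$$
dG_t=Z_1+Z_2,\qquad Z_1=\sum_{j=0}^{h-1}a_j(z)w^j,\qquad Z_2=\sum_{i=0}^{h-1}z^ia_i'(w),
$$
where $a_j$ and $a_i'$ are holomorphic near $\overline{\mathbb D}$.

Substitute this into (7) and take row $j\ge0$. The corresponding rows of $E_t$, $M/q$ and $Z_2K_t/(dq)$ are rational in $z$. So the same is true of $Z_1K_t/(dq)$. We obtain a linear system over $\mathbb C(z)$ for the finitely many unknowns $a_j$, and its coefficients are regular at $z=1$.

At $z=1$ the homogeneous system has only the zero solution. Indeed, a solution gives a function $u=\sum_ja_jw^j/(dq)(1,w)\in H^2$ for which $uK_t(1,\cdot)$ contains only negative powers of $w$. Then $\int_{\mathbb T}\operatorname{tr}(uK_tu^*)=0$, and $K_t>0$ forces $u=0$.

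Some square subsystem is thus nonsingular over $\mathbb C(z)$, and Cramer's rule shows that $Z_1$ is rational. By symmetry, so is $Z_2$. Hence $G_t$ is rational. It is holomorphic near $\overline{\mathbb D}^2$, so its reduced denominator is stable, and Lemma 3 applies.

(iii) Having $G_t=a/d$ with degrees at most $\nu$ means that a homogeneous linear system for the coefficients of $d$ has a nonzero solution. This amounts to the vanishing of minors that are holomorphic on $\Omega$. By (ii), one value of $\nu$ works for infinitely many $t\in(0,1]$, and hence for all of them. ∎

### C. The obstruction to low order

Write $G_t=\sum G_{ij}z^iw^j$ and $f_i=[G_{i0}\ \cdots\ G_{i,k-1}]$. Let $\mathcal H_t^{(1)}$ be the block Hankel operator $(f_{a+b+1})_{a,b\ge0}$, and define $\mathcal H_t^{(2)}$ by exchanging the variables. Let $\sigma_1(t)\ge\sigma_2(t)\ge\cdots$ be the singular values of $\mathcal H_t=\mathcal H_t^{(1)}\oplus\mathcal H_t^{(2)}$.

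**Lemma 4.** If a filter of order $N$ has excess at most $\varepsilon\in(0,1/2)$, then $\sigma_{2kN+1}(t)\le c\,\varepsilon^{1/3}$, where $c$ does not depend on the filter or on $\varepsilon$.

*Proof.* For $0\le a,b<h$ and $0\le l<k$, consider the filter's map from the inputs $\eta(i-b,j-l)$ to the outputs $\hat x(i+1+a,j)$. It factors through the $k$ states $\chi(i,j-l)$, so its rank is at most $kN$.

For large $i,j$, (6) shows that its matrix is within $O(\sqrt{h\varepsilon})$ of the leading $h\times h$ block section of $\mathcal H_t^{(1)}$. By Lemma 1, the rest of $\mathcal H_t^{(1)}$ has norm $O(\rho^{-h/2})$. Take $h$ to be a large multiple of $\log(1/\varepsilon)$, and treat $\mathcal H_t^{(2)}$ in the same way. ∎

The next lemma continues the rows in (8) beyond their disc of convergence.

**Lemma 5.** There is a finite set $Z\subset\{|z|>\rho\}$ with the following property. Let $V\supset\{|z|<\rho\}$ be a bounded domain whose closure avoids $Z$. For small $t$, the functions $z^ke_j$ extend holomorphically to $V$ and are $O(t)$ there.

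*Proof.* For $|z|\ge1/\rho$, the function
$$
l_0(z,w)=w^kq^*(z,w)/q(1/z,0)
$$
is a monic polynomial of degree $k$ in $w$, with all its roots in $|w|<1/\rho$. Let $Z$ be the set of such $z$ for which $l_0(z,\cdot)$ and $q(z,\cdot)$ have a common root. By the choice of $\rho$, this requires $|z|>\rho$. Their resultant is therefore a nonzero rational function of $z$, and $Z$ is finite.

Put $U=V\cap\{|z|>1/\rho\}$. We have $w^kK_0=W_0L_0$ with $L_0=l_0I$ and $W_0=q(1/z,0)\,qI$. Consider the map $(W,L)\mapsto WL$, where $W$ is an $m\times m$ polynomial in $w$ of degree at most $k$ and $L$ is monic of degree $k$. Its derivative at $(W_0,L_0)$ is
$$
(\dot W,\dot L)\mapsto \dot WL_0+W_0\dot L,\qquad \deg\dot L<k .
$$
For $z\in\overline U$, this map is injective by coprimality. By a dimension count, it is onto the matrix polynomials of degree at most $2k$. The implicit function theorem, applied uniformly on the compact set $\overline U$, gives for small $t$
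$$
w^kK_t=W_tL_t .
$$
The factors are holomorphic in $z\in U$ and within $O(t)$ of $W_0,L_0$.

For $1/\rho<|z|<\rho$, equation (7) now reads
$$
w^kE^{\rm r}L_t^{-1}=G_tW_t/q-w^k(tM/q+E^{\rm c})L_t^{-1}.
$$
The left side is rational in $w$, vanishes at infinity, and has poles only at zeros of $\det L_t$. The first term on the right is holomorphic for $|w|<\rho$. For $|w|>1$, Cauchy's formula thus gives
$$
w^kE^{\rm r}(z,w)=\left[\frac1{2\pi\mathrm i}\oint\frac{u^k\big[(tM/q+E^{\rm c})L_t^{-1}\big](z,u)}{u-w}\,du\right]L_t(z,w). \tag{9}
$$
The contour consists of small circles in $\mathbb D$ around the roots of $l_0(z,\cdot)$, enclosing no root of $q(z,\cdot)$.

Such a contour exists at every $z\in\overline U$ and can be kept fixed locally. By compactness, for small $t$ it encloses all zeros of $\det L_t$, so the integral does not depend on the local choice. Since $E^{\rm c}$ is a polynomial in $1/z$, the right side of (9) is holomorphic and $O(t)$ on all of $U$. Evaluating it at $k$ distinct values of $w$ recovers the $e_j$. ∎

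We now come to the key step. If the boundary terms were very close to rational functions, an identity valid on one part of an algebraic curve would be forced on another part, where it is false.

**Lemma 6.** Let $w_0\in\mathbb T$, and let $z_0\notin Z$ be a root of $q(\cdot,w_0)$. There is a disc $O\subset\{|z|>1\}$ around $z_0$ such that the following holds for all small $t>0$. If an irreducible factor $\kappa$ of $\Delta_t$ is not stable and has a zero in $O\times\{w_0\}$, then for some finite $c=c(t)$,
$$
\sigma_\ell(t)\ge e^{-c\ell}\qquad\text{for all }\ell\ge1. \tag{10}
$$
The same holds with the variables exchanged.

*Proof.* **Step 1: two discs on one curve.** Since $tC\Gamma=D^*(S_t-I+t\Sigma)$, equation (7) gives
$$
Y_t:=q^*D^*(I-t\Sigma)-CE_t=q^*(D^*-CG_t)S_t .
$$
Consequently,
$$
\det Y_t=(q^*)^{m-1}\det(D^*-CG_t)\,\Delta_t/q\qquad(0<|z|,|w|<\rho). \tag{11}
$$

Choose $V\ni z_0$ as in Lemma 5. Then $Y_t$ extends to $(V\setminus\{0\})\times\{0<|w|<\rho\}$, and $Y_t=q^*D^*+O(t)$ on compact subsets. Stability of $q$ gives $|z_0|>1$ and $q^*(z_0,w_0)\ne0$. So we can choose $O$ with $\det Y_t\ne0$ on $O\times\{w_0\}$ for all small $t$. Fix such a $t$.

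Let $X$ be the set of smooth points of $\{\kappa=0\}$ with $zw\ne0$. It is a connected Riemann surface and is dense in the curve. Neither coordinate is constant on $X$. Indeed, $w-w_0$ vanishes on the torus, and $z-z_1$ is stable for $z_1\in O$.

Since $\kappa$ is not stable, (11) provides a closed disc $X_1\subset X$ on which $\det Y_t=0$. The zero in $O\times\{w_0\}$ provides a closed disc $X_2\subset X$ on which $\det Y_t$ does not vanish. We may assume that both $z$ and $w$ are coordinates near $X_2$.

**Step 2: rational approximation.** Put $\sigma=\sigma_\ell(t)$; we may assume $\sigma\le1$. Call a quantity *small* if it is at most $e^{O(\ell)}\sigma^\delta$, where $\delta>0$ and the implied constant do not depend on $\ell$.

The three circles theorem, applied along a chain of discs, gives the following principle. If a holomorphic function on a fixed connected Riemann surface is $e^{O(\ell)}$ on compact sets and small on one fixed disc, then it is small on every compact set.

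The operator $\mathcal H_t^{(1)}$ is within $\sigma$ of an operator of rank less than $\ell$. Requiring a scalar combination of the first $n\ell+1$ block rows of the latter to vanish imposes fewer than $n\ell$ linear conditions. Hence there is a polynomial $b_1(z)$, of degree at most $n\ell$ and unit $H^2$ norm, such that the first $k$ rows of $b_1G_t$ are within $\sqrt n\,\sigma$ of polynomials of degree at most $n\ell$. Choose $b_2(w)$ in the same way for the columns, and put
$$
\beta_1=z^kq(z,0)^kb_1,\qquad \beta_2=w^kq(0,w)^kb_2 .
$$

By (7), $z^kq(z,0)^ke_j$ is an affine combination of the first $k$ rows of $G_t$, with fixed polynomial coefficients. So $\beta_1e_j$ is a polynomial of degree $O(\ell)$ with bounded coefficients, plus a remainder of norm $O(\sigma)$. By the principle, the remainder is small on compact subsets of $V$. The same applies to $\beta_2e_i'$ on $\{|w|<\rho\}$. Therefore
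$$
\beta_1\beta_2Y_t-Q\quad\text{is small on }X_1\cup X_2, \tag{12}
$$
for a Laurent polynomial matrix $Q$ of degree $O(\ell)$ with coefficients $e^{O(\ell)}$.

**Step 3: propagation along the curve.** By (12), $\det Q$ is small on $X_1$. Unlike $\det Y_t$, it is holomorphic on all of $X$, so it is also small on $X_2$. There $|\det Y_t|$ is bounded below. Hence (12) shows that $\beta_1\beta_2$ is small on $X_2$.

On the other hand, write $b_1=a\prod_\nu(z-\zeta_\nu)$. Its unit norm implies
$$
|a|\prod_\nu\max(1,|\zeta_\nu|)\ge2^{-n\ell}.
$$
The area mean over $X_2$ of $\log\big(|z-\zeta|/\max(1,|\zeta|)\big)$ is bounded below uniformly in $\zeta\in\mathbb C$. The same reasoning applies to $b_2$. So the mean of $\log|\beta_1\beta_2|$ over $X_2$ is at least $-O(\ell)$. Comparing the two bounds gives $\sigma^\delta\ge e^{-O(\ell)}$, which is (10). ∎

## IV. Performance Analysis

### A. Filter order, accuracy and harvesting rate

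Together with Theorem 1, the next result gives the dichotomy.

**Theorem 2.** Let Assumptions 1 and 2 hold, and suppose that (F) fails. For every choice of delays:

(a) There is $t_0>0$ such that, for each $t\in(0,t_0)$,
$$
N_t(\varepsilon)=\Theta\big(\log(1/\varepsilon)\big)\qquad\text{as }\varepsilon\to0 .
$$

(b) For each $N$, only finitely many $t\in(0,1]$ satisfy $\sup_{\varepsilon>0}N_t(\varepsilon)\le N$. In particular, outside a countable set of rates no filter of finite order is optimal.

(c) For almost every $t\in(0,1]$,
$$
0<\limsup_{\varepsilon\to0}\frac{N_t(\varepsilon)}{\log(1/\varepsilon)}<\infty .
$$

*Proof.* **Step 1: inequality (10) holds for all small $t>0$.** By Assumption 2, we can choose $w_0\in\mathbb T$ such that $q(\cdot,w_0)$ has degree $r_1$ and no root in $Z$. The polynomial $z^{r_1}\Delta_0(z,w_0)$ has degree $2r_1$, and its roots with $|z|\ge1$ are those of $q(\cdot,w_0)$.

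By Lemma 2(i), for small $t$ the polynomial $z^{r_1}\Delta_t(z,w_0)$ has the same degree. All its roots with $|z|\ge1$ then lie in the discs of Lemma 6. Choose $z_0'\in\mathbb T$ with the corresponding properties in the other variable.

By Lemma 2(ii), $\Delta_t$ does not split for small $t>0$. Since $\Delta_t^*=\Delta_t$, reflection permutes its irreducible factors and preserves multiplicities. A nonconstant polynomial and its reflection cannot both be stable, as one sees by fixing one variable at a generic point of $\mathbb T$.

Suppose that, for every irreducible factor, either the factor or its reflection were stable. Let $p$ be the product of the stable factors. Then $\Delta_t$ would be a monomial times $pp^*$, and positivity would make the monomial a positive constant. So $\Delta_t$ would split. Hence there is an irreducible factor $\kappa$ such that neither $\kappa$ nor $\tilde\kappa$ is stable.

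A polynomial with no zeros on $\mathbb T^2$, on $\overline{\mathbb D}\times\{w_0\}$ or on $\{z_0'\}\times\overline{\mathbb D}$ is stable [16]. This follows by applying the argument principle in each variable in turn. As $\tilde\kappa$ has no zero on $\mathbb T^2$, we may assume by symmetry that $\tilde\kappa(z',w_0)=0$ for some $z'\in\overline{\mathbb D}$.

The leading $z$-coefficient of $\kappa$ divides that of $\Delta_t$, so it does not vanish at $w_0$. Thus $z'\ne0$ and $\kappa(1/\bar z',w_0)=0$. This root lies in one of the discs of Lemma 6, and (10) follows.

**Step 2: consequences of Step 1.** This step does not use Assumption 2. Part (a) follows from (10), Lemma 4 and Theorem 1(i).

Fix a rate $t_1$ at which (10) holds. For each $\ell$, some $\ell\times\ell$ minor of $\mathcal H_t$ is nonzero at $t_1$. It is holomorphic on $\Omega$, so $\sigma_\ell(t)=0$ for only finitely many $t\in[0,1]$. Lemma 4 gives (b).

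For (c), consider
$$
u_\ell(t)=\ell^{-2}\log\big\|\textstyle\bigwedge^\ell\mathcal H_t\big\|=\ell^{-2}\sum_{\nu\le\ell}\log\sigma_\nu(t).
$$
These functions are subharmonic and uniformly bounded above on $\Omega$, and $u_\ell(t_1)$ is bounded below. If $N_t(\varepsilon)=o(\log(1/\varepsilon))$, Lemma 4 gives $\sigma_\ell(t)^{1/\ell}\to0$, and so $u_\ell(t)\to-\infty$.

Suppose that $u_\ell\to-\infty$ on a subset of $[0,1]$ of positive measure. By Egorov's theorem, the convergence is uniform on a compact set $\mathcal K$ of positive length. Such a set is nonpolar, so it has positive harmonic measure at $t_1$ in the domain $\Omega\setminus\mathcal K$. The two-constants theorem [17, §4.3] then gives $u_\ell(t_1)\to-\infty$, a contradiction. ∎

One number is enough to refute (F). It is a weighted trace of the cross-covariance of the two predecessor states, the term that appears in the moment recursion of [1, Lemma 4].

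**Corollary 1.** Under Assumptions 1 and 2, conclusions (a)–(c) hold whenever
$$
\mathbb E\big[x(i,j-1)^{\mathrm T}C^{\mathrm T}C\,x(i-1,j)\big]\ne0. \tag{13}
$$
For fixed dimensions, delays and $\pi_s$, they hold for Lebesgue-almost every choice of $(A_1,A_2,B_1,B_2,C_s,R_s)$ satisfying Assumption 1.

*Proof.* The number in (13) is the coefficient of $zw^{-1}$ in $\operatorname{tr}\Phi$, so (13) contradicts (F) for $\nu=1$.

The stable pairs $(A_1,A_2)$ form an open set that is star-shaped about $0$, so the parameter set is open and connected. The number in (13) is a real-analytic function of the parameters before normalization. It is positive when $A_1=A_2=0$, $B_1=B_2$ and $CB_1\ne0$. Hence it vanishes only on a null set. Assumption 2 holds almost everywhere by Remark 1. ∎

### B. Plants with invertible state matrices

**Theorem 3.** Let Assumption 1 hold, and let $A_1,A_2$ be invertible. Then (F) holds if and only if the eigenvalues of $\Phi-\Sigma$ are constant on $\mathbb T^2$. If they are not constant, conclusions (a)–(c) hold. For $m=1$, this covers every plant whose signal $Cx$ is not white.

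*Proof.* Constant eigenvalues clearly give (F). Conversely, assume (F). By Lemma 2, for each $t\in[0,1]$,
$$
\Delta_t=p_1p_2^*\quad\text{with polynomials $p_1,p_2$ of total degree at most }n. \tag{14}
$$
The products in (14) form a Zariski closed set, since they are the cone over the image of a product of two projective spaces. As $\Delta_t$ is polynomial in $t$, (14) holds for every real $t$.

Suppose that an ordered eigenvalue is not constant. Choose $\lambda\ne0$ strictly between its extreme values, such that $t=-1/\lambda$ satisfies $\det(I-t\Sigma)\ne0$. The level set of this eigenvalue at $\lambda$ separates the torus, so $\Delta_t$ has infinitely many zeros on $\mathbb T^2$.

Since $\Delta_t=\Delta_t^*$, we may assume that an irreducible factor $\kappa$ of $p_1$ has infinitely many zeros on $\mathbb T^2$. These are also zeros of $\tilde\kappa$, so $\tilde\kappa$ is a constant multiple of $\kappa$.

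By Lemma 2(i), the parts of $\Delta_t$ of degrees $n$ and $-n$ are nonzero. Thus $p_1(0,0)\ne0$, and the top homogeneous part of $p_1$ is a constant multiple of $\det(zA_1+wA_2)$. Because $\kappa(0,0)\ne0$, the top homogeneous part of $\tilde\kappa$, and hence of $\kappa$, is a nonconstant monomial. This monomial divides $\det(zA_1+wA_2)$, which contradicts invertibility.

The remaining assertions follow from Remark 1 and Theorem 2. ∎

### C. Scalar signals and all-pass functions

Now let $\operatorname{rank}C=1$, so that all channels measure one scalar signal with different gains and delays. Write $\Phi=cc^{\mathrm T}\varphi$, where $c\ne0$ is a constant vector and $\varphi$ is the spectrum of that signal.

We say that $\varphi$ has a *nonseparable pole* if it has a pole along an irreducible factor of $q$ that involves both variables. A rational function $\theta$ is *all-pass* if its denominator is stable and $|\theta|=1$ on $\mathbb T^2$.

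**Theorem 4.** Let Assumption 1 hold, let $\operatorname{rank}C=1$, and let $\varphi$ have a nonseparable pole. Then (F) holds if and only if
$$
\varphi=f\circ\theta\quad\text{for a rational function $f$ of one variable and an all-pass }\theta. \tag{15}
$$
If (15) fails, conclusions (a)–(c) hold. Assumption 2 is not needed.

*Proof.* We have
$$
\det S_t=\det(I-t\Sigma)\,(1+\mu\varphi),\qquad \mu=t\,c^{\mathrm T}(I-t\Sigma)^{-1}c,
$$
and $\mu$ increases strictly from $0$ with $t$.

Assume (15). Some slice of $\theta$ is a nonconstant Blaschke product, so $\theta(\mathbb T^2)=\mathbb T$ and $f$ is finite and nonnegative on $\mathbb T$. Therefore $\log(1+\mu\varphi)$ is a uniformly convergent series in the powers of $\theta$ and of $\theta^*$. None of these powers has mixed coefficients, so (F) holds.

Now assume that (15) fails. We claim that the numerator of $1+\mu\varphi$ has a nonconstant stable factor for only finitely many $\mu$.

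Write $\varphi=f\circ\theta$, where $\theta=a/b$ is in lowest terms and is noncomposite. This means that $\theta$ is not a one-variable rational function of degree at least two composed with another rational function. We use two facts from [18, Theorem 2.2, Lemma 3.1 and Theorem 3.5]:

- The polynomial $a-\zeta b$ is irreducible for all but finitely many $\zeta\in\mathbb C$ (the Bertini–Krull theorem).
- Every rational function algebraically dependent on $\theta$ lies in $\mathbb C(\theta)$.

For $-1/\mu\ne f(\infty)$, the numerator of $1+\mu\varphi$ divides a product of polynomials $a-\zeta b$ with $f(\zeta)=-1/\mu$. If the claim were false, some $a-\zeta b$ would therefore be stable. Replacing $\theta$ by $1/(\theta-\zeta)$, we could assume that $\theta$ has a stable denominator.

Since $\varphi^*=\varphi$, the function $\theta^*$ is algebraically dependent on $\theta$. So $\theta^*=g\circ\theta$ for a rational $g$, and applying $*$ again shows that $g$ is a Möbius map. Thus $\theta(\mathbb T^2)$ lies in $\{\zeta:\bar\zeta=g(\zeta)\}$, which is a circle or a line.

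A line is impossible, because a function holomorphic near $\overline{\mathbb D}^2$ and real on $\mathbb T^2$ is constant. An affine change therefore makes $\theta$ all-pass. This gives (15), a contradiction, and the claim is proved.

Because $\varphi$ has a nonseparable pole, for a generic $w_0\in\mathbb T$ the function $\varphi(\cdot,w_0)$ has a pole at a root $z_0\notin Z$ of $q(\cdot,w_0)$. For small $t>0$, the function $1+\mu\varphi(\cdot,w_0)$ then has a zero in the disc $O$ of Lemma 6. This zero lies on an irreducible factor of the numerator of $1+\mu\varphi$, and that factor divides $\Delta_t$. By the claim, it is not stable once $t$ is small enough.

So (10) holds for all small $t>0$, and Step 2 of the proof of Theorem 2 gives (a)–(c). Finally, (F) fails by Theorem 1(iii). ∎

The family (15) contains signals that are not one-dimensional. An example is $\theta(1-\lambda\theta)^{-1}\xi$, where
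$$
\theta=\frac{zw-aw-bz}{1-az-bw},\qquad a,b>0,\quad a+b<1,\quad 0<\lambda<1 .
$$
By Theorem 1, any stable realization of this signal has an optimal filter of finite order, for all delays and all harvesting rates.

**Remark 4.** The restrictions in Theorem 2 cannot simply be removed. In both examples there is one undelayed channel, with $n=m=1$ and $C_0=R_0=\pi_0=1$ before normalization.

1) *Exceptional rates occur.* Take $A_1=A_2=1/4$, $B_1=[\sqrt{45}/8\ \ \sqrt3/2]$ and $B_2=[\sqrt{45}/8\ \ {-\sqrt3/2}]$. The signal is not white, so (F) fails by Theorem 3. Yet at $t=1$ the output spectrum is $|2-(z+w)/8|^2/|q|^2$, so $N_1(0)<\infty$.

2) *Some regularity is needed.* Take $A_1=A_2=0$ and $B_1=B_2=1$. Then (13) holds, so (F) fails. But $x(\alpha)$ and $\eta(\alpha)$ are uncorrelated with all other observations in the quarter-plane past, so the optimal filter is memoryless.

## V. Conclusion

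For stable regular 2-D plants with constant matrices and independent activations, a single delay-independent condition decides whether a fixed filter order can be optimal over a range of harvesting rates. When the condition fails, as it does for almost every plant, no choice of deterministic shift-varying gains and no finite state augmentation reaches the minimum variance, except at countably many rates. At low rates, recursion then reduces the order of a moving window by at most a constant factor. Two cases remain open: 1) a general classification of plants whose spectra have only separable poles, and 2) activations that are correlated through a battery.
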